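\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\bkappa}{\boldsymbol\kappa}
\DeclareMathOperator{\Tr}{Trace}

\title{A short proof of posterior consistency on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dirichlet process mixtures of matrix Langevin kernels provide a nonparametric model for data on the Stiefel manifold $V_{p,d}$. Lin, Rao and Dunson gave weak and strong consistency theorems for this model, relying on estimates for a hypergeometric normalizing constant and on general support and entropy theorems. We give short, direct proofs that need none of these. The main observation is that the logarithm of a mixture density is Lipschitz, with a constant in which the normalization plays no part. Strong consistency then follows from a law of large numbers for Lipschitz functions. The argument relaxes the condition on the tail exponent of the prior from $a<1/((p+2)dp)$ to $a<1/(dp+2)$, and gives consistency in Kullback--Leibler divergence as well as in Hellinger distance.
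\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Orientations of orbits, rotations and principal axes are all naturally recorded as orthonormal frames, that is, as points of a Stiefel manifold. The standard parametric model for such data is the matrix Langevin distribution \citep{khatri,chikuse}. To guard against misspecification, \cite{lrd} mixed this distribution over a Dirichlet process. Their two theorems state that the posterior is weakly consistent at every continuous density, and that the location mixture is strongly consistent when the prior on the concentration parameters has light tails.

Their proofs check the hypotheses of the general support and consistency theorems of \cite{bd2}. This involves changes of variables in the Haar volume form, a growth bound for a hypergeometric function of matrix argument, Lipschitz bounds for the kernel in each of its two parameters, and covering numbers for both parameter spaces. Most of this work is caused by the normalizing constant of the kernel.

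We show that the work can be avoided. Instead of taking differences of the kernel at two parameter values, we take its ratio at two sample points, so that the normalizing constant cancels. The resulting bound is preserved by mixing, and it makes the average log-likelihood converge uniformly. Strong consistency is then obtained without constructing tests or covering any set of densities or parameters. The support property of the prior requires only the fact that balls of equal radius have equal positive volume. Beyond textbook probability, we quote just two results: Hoeffding's inequality and the weak support of the Dirichlet process.

Section \ref{sec:geom} collects the geometric facts we use. Section \ref{sec:model} describes the model, states the theorems and relates the argument to earlier work. The appendix gives the complete proofs.

\section{Geometry of the Stiefel manifold}
\label{sec:geom}

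For $1\le p\le d$, let
\[
V_{p,d}=\{X\in\mathbb R^{d\times p}:X^TX=I_p\},
\]
with distances measured in the Frobenius norm $\|\cdot\|$. This is a compact subset of the cube $[-1,1]^{dp}$ with diameter $2\sqrt p$, and
\begin{equation}
\label{eq-trace}
\Tr(G^TX)=p-\tfrac12\|X-G\|^2\qquad\text{for } X,G\in V_{p,d}.
\end{equation}
Left multiplication by the orthogonal group $O(d)$ is transitive, and preserves both the distance and the Haar probability measure $\lambda$. Hence all balls of radius $r>0$ in $V_{p,d}$ have the same measure $v(r)$. Finitely many of them cover $V_{p,d}$, so $v(r)>0$.

\section{Bayesian nonparametric model}
\label{sec:model}

We identify $\bkappa=(\kappa_1,\ldots,\kappa_p)\in\mathbb R_+^p$ with the corresponding diagonal matrix. The matrix Langevin density with location $G\in V_{p,d}$ and concentration $\bkappa$ is
\[
g(X,G,\bkappa)=\frac{\exp\Tr(\bkappa G^TX)}{Z(\bkappa)},\qquad
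Z(\bkappa)=\int \exp\Tr(\bkappa G^TX)\,\lambda(\dif X).
\]
The function $Z$ is positive and continuous, and by invariance of $\lambda$ it does not depend on $G$. A probability measure $Q$ on $\mathbb R^p_+\times V_{p,d}$ defines the mixture density
\[
f(X)=f_Q(X)=\int g(X,G,\bkappa)\,Q(\dif\bkappa\,\dif G).
\]
Following \cite{lrd}, we consider two priors $\Pi$ on $Q$, and thereby on $f$.
\begin{itemize}
\item In the \emph{location-scale model}, $Q$ itself is drawn from a prior $\Pi_1$.
\item In the \emph{location model}, the components share one concentration: $Q=\delta_{\bkappa}\otimes P$, where $\bkappa\sim\pi_{\bkappa}$ and, independently, the probability measure $P$ on $V_{p,d}$ is drawn from $\Pi_1$.
\end{itemize}
Throughout, $\pi_{\bkappa}$ has full support on $\mathbb R_+^p$, and $\Pi_1$ gives positive mass to every nonempty weakly open set. On a Polish space, the weak support of the Dirichlet process $DP_{\alpha P_0}$ \citep{ferguson} consists of the probability measures whose support lies in that of $P_0$ \citep[Theorem 4.15]{gv}. Our assumption therefore covers the choice of \cite{lrd}, a Dirichlet process whose base measure has full support.

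\subsection{Posterior consistency}

The ingredients of our argument have well-known precedents. The separate treatment of the numerator and denominator of the posterior, and the numerator bound for weak neighborhoods, are due to \cite{schwartz}. Sets of exponentially small prior mass are discarded as in \cite{bsw}. Proving a support property by smoothing the true density and then perturbing the mixing measure is the method of \cite{wg} and \cite{bd1,bd2}.

Deriving consistency from uniform bounds on the log-likelihood goes back to \cite{wald}, and for posteriors to \cite{berk}; \cite{shalizi} gives a version with sieves. Closest in spirit is the recent work of \cite{bw}, who treat Gaussian location mixtures on the line by controlling the largest likelihood ratio over a sieve, in place of its entropy. Regularity of the logarithm of a Gaussian mixture was paired with Wasserstein distances by \cite{pw} in information theory, and rates for the empirical measure over Lipschitz functions go back to \cite{dudley}. Our contribution is to combine these ideas so that the special analysis of the Stiefel manifold becomes unnecessary.

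Let $X_1,X_2,\ldots$ be i.i.d.\ from a distribution $F_0$ with a continuous density $f_0$, which is allowed to vanish. Expectations and almost sure statements refer to this law. The posterior is
\begin{equation}
\label{eq-post}
\Pi_n(B)=\frac{N_n(B)}{D_n},\qquad
N_n(B)=\int_B R_n(f)\,\dif\Pi,\qquad
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},
\end{equation}
where $D_n=\int R_n(f)\,\dif\Pi$. A weak neighborhood of $f_0$ is a set containing
\[
\Big\{f:\Big|\int z_j\,(f-f_0)\,\dif\lambda\Big|<\epsilon,\ j=1,\ldots,m\Big\}
\]
for some $\epsilon>0$ and continuous functions $z_1,\ldots,z_m$. The Hellinger distance and the Kullback--Leibler divergence are given by
\[
d_H(f,f_0)^2=\frac12\int\big(\sqrt f-\sqrt{f_0}\big)^2\dif\lambda,\qquad
d_{KL}(f_0,f)=\int f_0\log\frac{f_0}{f}\,\dif\lambda .
\]
Applying $\log x\le x-1$ to $x=\sqrt{f/f_0}$ shows that $2d_H^2\le d_{KL}$.

The first result is Theorem 3.1 of \cite{lrd}. All numbering and comparisons refer to the arXiv version of that paper.

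\begin{theorem}
\label{th-weak}
In both the location-scale model and the location model, $\Pi_n(W)\to1$ almost surely for every weak neighborhood $W$ of $f_0$.
\end{theorem}

The second result contains their Theorem 3.2.

\begin{theorem}
\label{th-strong}
In the location model, suppose that for some $a<1/(dp+2)$ and $\beta>0$,
\begin{equation}
\label{eq-tail}
\pi_{\bkappa}\big(\|\bkappa\|>n^a\big)\le e^{-n\beta}\qquad\text{for all large } n.
\end{equation}
Then for every $\epsilon>0$, $\Pi_n\big(d_{KL}(f_0,f)<\epsilon\big)\to1$ almost surely. Consequently, $\Pi_n\big(d_H(f,f_0)<\epsilon\big)\to1$ almost surely for every $\epsilon>0$.
\end{theorem}

\begin{remark}
\cite{lrd} assume \eqref{eq-tail} with $\phi(\bkappa)=\{\sum_i(\kappa_i+1)^2\}^{1/2}$ in place of $\|\bkappa\|$, and with $a<1/((p+2)dp)$. Their hypothesis implies ours, since $\|\bkappa\|\le\phi(\bkappa)$ and $(p+2)dp\ge3dp\ge dp+2$. Independent Weibull priors with shape $\gamma$ satisfy \eqref{eq-tail} with $a=1/\gamma$. For orbit data, where $d=3$ and $p=2$, the requirement on the shape thus drops from $\gamma>24$ to $\gamma>8$.

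Full support of $\pi_{\bkappa}$ is also assumed by \cite{lrd}, who state it within their first proof. Some such assumption is necessary. If $\pi_{\bkappa}$ were a point mass, statement (a) in the appendix would bound all the mixtures below by one positive constant, and they could not approximate a density that vanishes on an open set.
\end{remark}

\begin{remark}
Avoiding the normalizing constant also closes a gap. Both original proofs use their estimate (5.9), that $\exp(\sum_i\kappa_i)/\{Z(\bkappa)\prod_i\kappa_i\}$ stays bounded as the $\kappa_i$ grow. For $p=1$ and $d\ge4$, however,
\[
e^{-\kappa}Z(\kappa)=c_d\int_0^2e^{-\kappa s}\{s(2-s)\}^{(d-3)/2}\,\dif s=O\big(\kappa^{-(d-1)/2}\big)
\]
for a constant $c_d$, so this ratio is unbounded. The proofs below hold for all $p\le d$.
\end{remark}

\section{Appendix}

Write $F_n$ for the empirical distribution of $X_1,\ldots,X_n$, and $\mu u$ for $\int u\,\dif\mu$. Let $\mathrm P_f$ denote probability when the sample is i.i.d.\ from a density $f$. The inequality of \citet[Theorem 2]{hoeffding} states that for measurable $z$ with $|z|\le1$ and for $s>0$,
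\begin{equation}
\label{eq-hoeff}
\mathrm P_f\Big(F_nz-\int zf\,\dif\lambda\ge s\Big)\le e^{-ns^2/2}.
\end{equation}
By Fubini's theorem, for any event $A$ determined by $X_1,\ldots,X_n$,
\begin{equation}
\label{eq-fubini}
E\big[1_A\,N_n(B)\big]\le\int_B\mathrm P_f(A)\,\dif\Pi .
\end{equation}
In particular $EN_n(B)\le\Pi(B)$, and $D_n$ is almost surely finite. Lastly, for $b>0$ and random variables $Y_n\ge0$, Markov's inequality and the Borel--Cantelli lemma give
\begin{equation}
\label{eq-markov}
EY_n\le e^{-bn}\ \text{for all large } n\quad\Longrightarrow\quad
\text{almost surely, } Y_n\le e^{-bn/2}\ \text{for all large } n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-weak}]
We begin with the denominator of \eqref{eq-post}. Fix $\eta>0$, and let $h=e^{-\eta}f_0+1-e^{-\eta}$, which is a continuous density. We prove two statements.
\begin{itemize}
\item[(1)] For some $t>0$, the measure $Q^*=\delta_{tI_p}\otimes h\lambda$ satisfies $f_{Q^*}>e^{-\eta}f_0$ on $V_{p,d}$.
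\item[(2)] In both models, there is a set of prior probability $c_\eta>0$ on which $f>e^{-\eta}f_0$ everywhere on $V_{p,d}$.
\end{itemize}

For (1), equation \eqref{eq-trace} gives $g(X,G,tI_p)=C_t\,e^{-t\|X-G\|^2/2}$ for a constant $C_t$. This is symmetric in $X$ and $G$, so it is also a density in $G$. Integrating it over the ball of radius $r$ about $X$ gives $C_t\,e^{-tr^2/2}v(r)\le1$. Hence $g(X,G,tI_p)\le e^{-3tr^2/2}/v(r)$ whenever $\|X-G\|>2r$. With $\omega$ the modulus of continuity of $h$, it follows that for every $X$,
\[
|f_{Q^*}(X)-h(X)|\le\int g(X,G,tI_p)\,|h(G)-h(X)|\,\lambda(\dif G)
\le\omega(2r)+\frac{e^{-3tr^2/2}}{v(r)}\max h .
\]
Choose $r$ small and then $t$ large, so that the right side is less than $1-e^{-\eta}$. This proves (1).

For (2), take a continuous function $\chi:\mathbb R_+^p\to[0,1]$ with compact support and $\chi(tI_p)=1$, and put
\[
\tilde f_Q(X)=\int\chi(\bkappa)\,g(X,G,\bkappa)\,Q(\dif\bkappa\,\dif G)\le f_Q(X).
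\]
The integrand is continuous with compact support, so it is bounded and uniformly continuous. The functions $\tilde f_Q$ are therefore equicontinuous. If $Q_j\to Q$ weakly, then $\tilde f_{Q_j}\to\tilde f_Q$ pointwise, and hence uniformly. Since $V_{p,d}$ is compact and $f_0$ is continuous, the set
\[
U=\{Q:\tilde f_Q>e^{-\eta}f_0\text{ on }V_{p,d}\}
\]
is weakly open. It contains $Q^*$ by (1), so $\Pi(U)>0$ in the location-scale model. In the location model, the preimage of $U$ under the continuous map $(\bkappa,P)\mapsto\delta_{\bkappa}\otimes P$ is open and contains $(tI_p,h\lambda)$, so it has positive mass under $\pi_{\bkappa}\otimes\Pi_1$. This proves (2).

On the set in (2) we have $R_n(f)\ge e^{-n\eta}$, so $D_n\ge c_\eta e^{-n\eta}$ almost surely. Taking $\eta=b/2$, we conclude that for any sets $B_n$ and any $b>0$,
\begin{equation}
\label{eq-reduce}
\text{a.s., } N_n(B_n)\le e^{-bn}\ \text{for all large } n
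\quad\Longrightarrow\quad \Pi_n(B_n)\to0\ \text{a.s.}
\end{equation}

We turn to the numerator. The complement of $W$ is covered by finitely many sets of the form
\[
B=\Big\{f:\int zf\,\dif\lambda\le F_0z-2s\Big\},\qquad |z|\le1,\quad s>0.
\]
For such a set, let $A_n$ be the event $\{F_nz\ge F_0z-s\}$. By \eqref{eq-hoeff}, $\mathrm P_f(A_n)\le e^{-ns^2/2}$ for every $f\in B$. Thus \eqref{eq-fubini} and \eqref{eq-markov} show that, almost surely, $1_{A_n}N_n(B)\le e^{-ns^2/4}$ for all large $n$. By the strong law of large numbers, almost surely $A_n$ occurs for all large $n$. Now \eqref{eq-reduce} gives $\Pi_n(B)\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-strong}]
The average log-likelihood converges uniformly over $\{\|\bkappa\|\le n^a\}$, by the following two statements.
\begin{itemize}
\item[(a)] If $f$ is a location mixture with concentration $\bkappa$, then $\log f$ is $\|\bkappa\|$-Lipschitz.
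\item[(b)] Let $\Delta_n$ be the supremum of $|F_nu-F_0u|$ over all $1$-Lipschitz functions $u$ on $V_{p,d}$. Then $\Delta_n=O(n^{-1/(dp+2)})$ almost surely.
\end{itemize}

For (a), the columns of $G$ are unit vectors, so $\|G\bkappa\|=\|\bkappa\|$. By the Cauchy--Schwarz inequality,
\[
g(X,G,\bkappa)=e^{\Tr(\bkappa G^T(X-Y))}\,g(Y,G,\bkappa)\le e^{\|\bkappa\|\,\|X-Y\|}\,g(Y,G,\bkappa).
\]
Integrating against $P(\dif G)$ and taking logarithms gives (a).

Statement (b) is a crude form of a classical bound, and we include the usual proof. Let $L=\lfloor n^{1/(dp+2)}\rfloor$. Cutting $[-1,1]^{dp}$ into $L^{dp}$ equal cubes partitions $V_{p,d}$ into at most $L^{dp}$ cells $J$, each of diameter at most $2\sqrt{dp}/L$. Given a $1$-Lipschitz $u$, subtract a constant so that $|u|\le2\sqrt p$, and replace $u$ on each cell by one of its values there. The replacement changes each of $F_nu$ and $F_0u$ by at most $2\sqrt{dp}/L$, so
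\[
\Delta_n\le\frac{4\sqrt{dp}}{L}+2\sqrt p\,S_n,\qquad S_n=\sum_J|F_n(J)-F_0(J)|.
\]
Now $S_n$ is the maximum of $F_nz-F_0z$ over the functions $z$ that equal $1$ or $-1$ on each cell. By \eqref{eq-hoeff} and $n\ge L^{dp+2}$,
\[
\mathrm P_{f_0}(S_n\ge2/L)\le2^{L^{dp}}e^{-2n/L^2}\le e^{-L^{dp}}.
\]
The right side is summable in $n$, so (b) follows from the Borel--Cantelli lemma.

To finish, cover $\{d_{KL}(f_0,f)\ge\epsilon\}$ by the two sets
\[
B_n=\{\|\bkappa\|\le n^a,\ d_{KL}(f_0,f)\ge\epsilon\},\qquad B_n'=\{\|\bkappa\|>n^a\}.
\]
On $B_n$, statement (a) gives
\begin{align*}
\frac1n\log R_n(f)&=-d_{KL}(f_0,f)+(F_n-F_0)\log f-(F_n-F_0)\log f_0\\
&\le-\epsilon+n^a\Delta_n+|(F_n-F_0)\log f_0|.
\end{align*}
The last two terms do not depend on $f$, and both tend to zero almost surely. For the first, this follows from (b) and $a<1/(dp+2)$. For the second it is the strong law of large numbers, which applies because $f_0|\log f_0|$ is bounded. Hence, almost surely, $N_n(B_n)\le e^{-n\epsilon/2}$ for all large $n$.

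For the other set, \eqref{eq-tail} gives $EN_n(B_n')\le\Pi(B_n')\le e^{-n\beta}$ for all large $n$. By \eqref{eq-markov}, almost surely $N_n(B_n')\le e^{-n\beta/2}$ for all large $n$. Applying \eqref{eq-reduce} to $B_n$ and to $B_n'$ shows that $\Pi_n(d_{KL}(f_0,f)\ge\epsilon)\to0$ almost surely. The Hellinger statement follows from $2d_H^2\le d_{KL}$.
\end{proof}

\end{document}
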